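# Quantum Algorithms for Projection-Free Convex Optimization with Fewer Linear Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank–Wolfe method minimizes a smooth convex function over a convex set $\mathcal D\subset\mathbb R^d$ with $O(1/\varepsilon)$ calls to a linear optimization oracle. Every classical algorithm needs $\Omega(\min\{d,1/\varepsilon\})$ such calls. Existing quantum Frank–Wolfe algorithms make each call cheaper. We show that a quantum algorithm can make polynomially fewer calls.

For every domain, $\tilde O(d^{1/3}/\sqrt\varepsilon)$ calls suffice to estimate the optimal value within $\varepsilon$ and to locate an $\varepsilon$-optimal feasible point within distance $\sqrt\varepsilon$. For quadratic objectives over polytopes with polynomially many vertices, $\tilde O((d/\varepsilon)^{1/3})$ calls suffice when $d\ge1/\varepsilon$. A hyperplane separating the origin from $N$ atoms with margin $\gamma$ can be found with $\gamma^{-4/3}\operatorname{polylog}(N/\gamma)$ calls in any dimension, against $\Theta(\gamma^{-2})$ classically. For general domains, we prove that no quantum speedup remains once $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$.

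The algorithms rest on a Schrödinger evolution with a bounded potential, in which friction cancels the heating caused by measurement. This evolution also minimizes Lipschitz convex functions with $\tilde O(d^{1/3}/\varepsilon)$ function value queries.

## 1 Introduction

We study the constrained problem

$$f^*=\min_{x\in\mathcal D}f(x),\tag{1}$$

where $f$ is smooth and convex, and the compact convex set $\mathcal D$ is accessible through a routine that optimizes linear functions over it. A basic example is least squares over the convex hull of a set of atoms, where the routine returns the atom best correlated with a given vector.

The Frank–Wolfe (FW) method [2, 3] solves (1) to accuracy $\varepsilon$ with $O(1/\varepsilon)$ linear subproblems. Classically this count is optimal as soon as $d\gtrsim1/\varepsilon$ (see [3, 4] and Lemma 1).

He and Lui [1] asked how far quantum computation can accelerate FW as a function of the dimension. Their algorithms, like the earlier Lasso algorithm of Chen and de Wolf [5], reduce the cost of one linear subproblem. All of them still solve $\Theta(1/\varepsilon)$ subproblems. This leaves the other factor in the cost of the method:

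*Can a quantum algorithm solve (1) with fewer linear subproblems than any classical algorithm?*

Earlier results point toward a negative answer. By duality, the question is one about nonsmooth convex minimization with a subgradient oracle [16]. For that problem, Garg, Kothari, Netrapalli and Sherif [9] ruled out a quantum speedup in high dimension. Childs [10] and Augustino et al. [11] ruled out a polynomial speedup at high accuracy. Quantum gradient estimation, the source of the speedups in [7, 8], offers nothing here, because the oracle already returns a subgradient. We show that the answer is nevertheless positive between these two regimes.

**Contributions.** Normalize the smoothness constant and the radius of $\mathcal D$ to 1. An *$\varepsilon$-solution* is a point within distance $\sqrt\varepsilon$ of a feasible point whose value is at most $f^*+\varepsilon$.

For general domains:

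- We find an $\varepsilon$-solution with $\tilde O(d^{1/3}/\sqrt\varepsilon)$ oracle calls (Theorem 2). This beats every classical algorithm when $\varepsilon^{-3/4}\ll d\ll\varepsilon^{-3/2}$.
- We prove a quantum lower bound of $\Omega(\min\{1/\varepsilon,\sqrt{d/\log d}\})$ (Theorem 4). Hence FW is optimal, even among quantum algorithms, when $d\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$.
- We minimize any Lipschitz convex function with $\tilde O(d^{1/3}/\varepsilon)$ value queries (Theorem 5). At $d=\varepsilon^{-2}$ this is $\tilde O(d^{5/6})$, whereas classical algorithms need $\Omega(d)$ queries even when given subgradients.

For domains of Gaussian width $W$, such as hulls of $N$ atoms, where $W\le\sqrt{2\ln N}$:

- Every convex quadratic can be minimized with $\tilde O\big((d/\varepsilon)^{1/3}+(W\sqrt d)^{1/3}/\sqrt\varepsilon\big)$ calls (Theorem 2). With polynomially many atoms, the speedup extends to $\varepsilon^{-3/5}\ll d\ll\varepsilon^{-2}$.
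- If $\mathcal D$ is at distance at least $\gamma$ from the origin, we find an exact separating hyperplane with $\tilde O(W^{2/3}\gamma^{-4/3})$ calls, independently of $d$ (Theorem 3).

The closest algorithmic work is quantum Hamiltonian descent [13], which also evolves a wave packet in the potential to be minimized. The analysis of Chakrabarti et al. [14] gives $\tilde O(d^{3/2}/\varepsilon^2)$ queries for Lipschitz convex functions, which is worse than the subgradient method. Our main new idea is to simulate only a logarithmically thin window of potential values coherently, and to move this window by measurements that cause almost no net heating.

Section 2 defines the model. Section 3 presents the evolution, Section 4 applies it to (1), and Section 5 gives the lower bound. Section 6 discusses what remains open. Appendix A contains the Lipschitz result and further related work, and Appendix B contains the proofs.

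**Table 1.** Linear oracle calls for an $\varepsilon$-solution, ignoring logarithmic factors.

| Problem | Result | Calls | At $d=1/\varepsilon$ |
|---|---|---|---|
| Either class below | Classical, optimal ([3, 6], Lemma 1) | $\min\{d,1/\varepsilon\}$ | $\varepsilon^{-1}$ |
| Structured norm balls | Quantum FW [1, 5] | $1/\varepsilon$ | $\varepsilon^{-1}$ |
| Smooth $f$, any domain | **Theorem 2(a)** | $d^{1/3}/\sqrt\varepsilon$ | $\varepsilon^{-5/6}$ |
| Quadratic $f$, $\mathrm{poly}(d)$ atoms | **Theorem 2(b)** | $(d/\varepsilon)^{1/3}+d^{1/6}/\sqrt\varepsilon$ | $\varepsilon^{-2/3}$ |
| Smooth $f$, any domain | **Lower bound, Theorem 4** | $\min\{\sqrt d,1/\varepsilon\}$ | $\varepsilon^{-1/2}$ |

## 2 Preliminaries

### 2.1 Notations and Assumptions

Vector norms are Euclidean, and $\xi$ is a standard Gaussian vector. The support function of a set $K$ is $h_K(y)=\max_{s\in K}\langle y,s\rangle$, and its Gaussian width is $\mathbb E\,h_K(\xi)$. The notation $\tilde O$ hides polylogarithmic factors in the displayed parameters and in the inverse failure probability.

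**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex, has a 1-Lipschitz gradient, and is known to the algorithm.

**Assumption 2.** The set $\mathcal D$ is a nonempty compact convex subset of the unit ball. An upper bound $W\ge1$ on its Gaussian width is given.

One may always take $W=\sqrt d$. For smoothness $L$ and radius $D$, rescaling replaces $1/\varepsilon$ by $LD^2/\varepsilon$, and the distance tolerance becomes $\sqrt{\varepsilon/L}$.

**Assumption 3 (Quantum linear oracle).** For some fixed choice of maximizers $s(y)\in\arg\max_{s\in\mathcal D}\langle y,s\rangle$, the algorithm can apply

$$|y\rangle|a\rangle\mapsto|y\rangle|a\oplus s(y)\rangle .$$

The registers are finite. The algorithm chooses their range and the precision to which $s(y)$ is rounded.

We count oracle calls only. Our algorithms use the oracle just to evaluate $h_{\mathcal D}(y)=\langle y,s(y)\rangle$, so tie-breaking does not affect them. Function value oracles are defined in the same way.

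### 2.2 Classical Frank–Wolfe Algorithm

FW iterates $x_{k+1}=x_k+\frac2{k+2}\big(s(-\nabla f(x_k))-x_k\big)$ and has error $O(1/k)$ [3]. Applied to $\frac12\|x\|^2$, it finds a separating hyperplane with $O(\gamma^{-2})$ calls when $\operatorname{dist}(0,\mathcal D)\ge\gamma$.

An $\varepsilon$-solution need not be exactly feasible. The following adaptation of a standard argument [9] shows that this relaxation does not help classical algorithms.

**Lemma 1.** *A randomized algorithm with success probability $2/3$ needs $\Omega(\min\{d,1/\varepsilon\})$ calls to find an $\varepsilon$-solution. It needs $\Omega(\min\{d,\gamma^{-2}\})$ calls to separate the origin from a set at distance at least $\gamma$. Both bounds hold for polytopes with at most $d$ vertices, and the first holds for $f(x)=\frac12\|x\|^2$.*

The proof is in Appendix B.1.

## 3 Quantum Descent with a Moving Window

Let $F:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, with $F(0)=0$. A particle released at rest in the potential $F$ converts, on average, a constant fraction of its potential energy into kinetic energy. Stopping it at a random time therefore reduces the error by a constant factor.

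A quantum computer can simulate a potential at a query cost proportional to its magnitude, however rough the potential is. The range of $F$ is too large for this to be useful directly. We therefore keep a classical level $c$ and apply the force coherently only where $|F(x)-c|\lesssim B$, for a logarithmic parameter $B$. Elsewhere the force is supplied by random kicks.

**The window.** Define

$$\sigma(u)=\frac1{1+e^{B-u}},\qquad \Psi(u)=\tfrac14\ln\cosh u,\qquad q(u)=\tfrac54\sigma(u)+\tfrac34\sigma(-u),$$

$$v(u)=u+\Psi(u)-\tfrac54\ln(1+e^{u-B})+\tfrac34\ln(1+e^{-u-B}).$$

Both $|u|-\ln\cosh u$ and $\ln(1+e^u)-\max\{u,0\}$ lie in $[0,\ln2]$. Using this, and differentiating $v$, gives

$$|v|\le\tfrac54B+2,\qquad v'+q=1+\Psi'\in\big[\tfrac34,\tfrac54\big].\tag{2}$$

**The measurement.** Define

$$\ell_{\pm1}(u)=\sqrt{\sigma(\pm u)}\;e^{-i(1\pm1/4)u},\qquad \ell_0(u)=\sqrt{3-\sigma(u)-\sigma(-u)} .$$

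Then $\sum_b|\ell_b|^2=3$. Outcome $+1$ indicates that the particle is above the window, and outcome $-1$ that it is below. Both outcomes kick it downhill, but the kick from above is stronger. This asymmetry acts as friction.

> **Algorithm 1: Window descent**
>
> **Input:** a value oracle for $F$, a width $w$, a duration $t$, and $B\ge1$.
>
> 1. Set $c=0$ and prepare $\psi(x)\propto\exp(-\|x\|^2/(4w^2))$ in $L^2(\mathbb R^d)$.
> 2. Draw $\tau\in[0,t]$ with density $2(t-\tau)/t^2$. Independently draw a Poisson process of rate 3.
> 3. Until time $\tau$:
>    - between Poisson events, evolve under $-\frac12\Delta+v(F(x)-c)$;
>    - at each event, measure with Kraus operators $\ell_b(F(x)-c)/\sqrt3$, and on outcome $b$ set $c\leftarrow c+6b$.
> 4. Measure the position and output the result $X$.

**Implementation.** Algorithm 1 is stated in continuous space, but it can be run on finite registers.

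**Lemma 2.** *Fix $d,w,t,B$.*

*(a) If continuous functions $F_n$ converge pointwise to $F$, the output laws of Algorithm 1 converge in total variation.*

*(b) There is a quantum algorithm on finite registers that makes $O\big((1+t)B\log((2+t)B)\big)$ value queries. For every 1-Lipschitz $F$ with $F(0)=0$, its output law is within total variation $0.03$ of that of Algorithm 1.*

**Convergence Analysis.** Write $\langle\phi\rangle=\int\phi|\psi|^2$. Consider the process without stopping, and let $\mathbb E$ average over the events and outcomes up to time $s$. The next lemma is the key step: friction pays for the energy injected by the measurements, up to an exponentially small term.

**Lemma 3.** *Let $F$ be 1-Lipschitz and smooth, with bounded derivatives of every positive order. Then*

$$\mathcal E(s)=\mathbb E\Big[\tfrac12\|\nabla\psi\|_{L^2}^2+\big\langle F+\Psi(F-c)\big\rangle\Big]$$

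*satisfies $\mathcal E'(s)\le6e^{6-B}$.*

The bound involves neither the dimension nor the higher derivatives of $F$. Combined with a virial identity, it gives descent for nonsmooth $F$.

**Lemma 4.** *Let $F$ be convex and 1-Lipschitz, with $F(0)=0$ and a minimizer $x^*$. Put*

$$M=\frac d{8w^2}+\mathbb E\Big[F(w\xi)+\tfrac14|F(w\xi)|\Big]-F(x^*)+6te^{6-B}.$$

*The output of Algorithm 1 satisfies*

$$\mathbb E F(X)-F(x^*)\le\frac8{11}M+\frac4{11}\cdot\frac{\|x^*\|^2+dw^2}{t^2}.$$

We choose the unit of length so that the initial kinetic energy $d/(8w^2)$ is a small fraction of the current error. This choice produces the exponent $1/3$.

**Theorem 1 (One descent step).** *Let $F$ be convex and $G$-Lipschitz on $\mathbb R^d$, with a minimizer $y^*$. Suppose we are given $y_0$ and $E,R,w>0$ such that*

$$F(y_0)-F(y^*)\le E,\qquad \max\{\|y_0-y^*\|,\ w\sqrt d\}\le R,$$

$$\max\{Gw,\ \mathbb EF(y_0+w\xi)-F(y_0)\}\le E/100 .$$

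*Let*

$$Q=\Big(\frac{GR}E\Big)^{2/3}\Big(\frac{R\sqrt d}w\Big)^{1/3}.$$

*With $O\big((1+Q)\log^2(2+Q)\log(2/\delta)\big)$ value queries, a quantum algorithm finds, with probability at least $1-\delta$, a point $y$ with $F(y)-F(y^*)\le0.95E$.*

The proofs are in Appendices B.2–B.5.

## 4 Quantum Projection-Free Algorithms

### 4.1 Smooth Convex Objectives

**The dual problem.** Let $K$ satisfy Assumption 2. Let $\varphi$ be a known 1-smooth and $(1/\kappa)$-strongly convex function, with minimizer $x^*$ over $K$. Define

$$g(y)=\max_{\|x\|\le2}\{\langle y,x\rangle-\varphi(x)\},\qquad F(y)=g(y)+h_K(-y),\tag{3}$$

and let $x(y)$ be the maximizer defining $g(y)$. A value query to $F$ costs $O(1)$ linear oracle calls.

**Lemma 5.** *For $\eta\in(0,1)$, a quantum algorithm making*

$$\tilde O\Big(\frac{(W\sqrt d)^{1/3}}{\sqrt\eta}+\Big(\frac{d\sqrt\kappa}\eta\Big)^{1/3}\Big)$$

*linear oracle calls finds, with probability at least $1-\delta$, a point $y$ such that*

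$$0\le F(y)+\varphi(x^*)\le\eta,\qquad \|x(y)-x^*\|^2\le2\kappa\eta .$$

**Recovering a primal point.** Adding $O(\varepsilon)\|x\|^2$ to $f$ gives $\kappa\approx1/\varepsilon$, for which the distance guarantee of Lemma 5 is weak. We strengthen it by doubling the regularization repeatedly, as in the proximal boosting scheme of Davis, Drusvyatskiy, Xiao and Zhang [17].

> **Algorithm 2: Quantum projection-free minimization**
>
> 1. Set $m=\lceil\log_2(1/\varepsilon)\rceil+2$, $\eta=\varepsilon/(2m)$ and $\mu_i=2^{i-m}$.
> 2. Set $f_0(x)=f(x)+\frac{\mu_0}2\|x\|^2$.
> 3. For $i=0,\dots,m$:
>    - use Lemma 5 to find $x_i$ with $\frac{\mu_i}2\|x_i-x_i^*\|^2\le\eta$, where $x_i^*$ minimizes $f_i$ over $\mathcal D$;
>    - set $f_{i+1}(x)=f_i(x)+\frac{\mu_i}2\|x-x_i\|^2$.
> 4. Output $x_m$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. With probability at least $2/3$, Algorithm 2 outputs an $\varepsilon$-solution and obtains an estimate of $f^*$ within $\varepsilon$. The number of linear oracle calls is*

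*(a) $\tilde O(d^{1/3}/\sqrt\varepsilon)$ for every $f$ and $\mathcal D$;*

*(b) $\tilde O\big((d/\varepsilon)^{1/3}+(W\sqrt d)^{1/3}/\sqrt\varepsilon\big)$ if $f$ is quadratic, with any condition number.*

The proofs are in Appendices B.6 and B.7.

### 4.2 Extension: Dimension-Free Separation for Atomic Sets

To find a separating hyperplane, it suffices to work in a random projection of dimension $O(W^2/\gamma^2)$. This removes $d$ from the bound.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and suppose $\operatorname{dist}(0,\mathcal D)\ge\gamma$. With $\tilde O(W^{2/3}\gamma^{-4/3})$ calls, a quantum algorithm finds, with probability at least $2/3$, a vector $y$ such that $\langle y,s\rangle>0$ for all $s\in\mathcal D$.*

The proof is in Appendix B.8. In linear classification, the atoms are the $N$ signed examples, and the oracle returns the example of smallest margin. Theorem 3 then replaces the $\gamma^{-2}$ calls of the perceptron by $\gamma^{-4/3}\operatorname{polylog}(N/\gamma)$.

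## 5 A Quantum Lower Bound

For general domains, a polynomial dependence on the dimension is unavoidable in any bound that improves on FW.

**Theorem 4.** *Under Assumptions 1–3 with $W=\sqrt d$, a quantum algorithm that finds an $\varepsilon$-solution with probability $2/3$ needs*

$$\Omega\big(\min\{1/\varepsilon,\ \sqrt{d/\log d}\}\big)$$

*calls, even for a fixed quadratic objective.*

The proof, in Appendix B.9, follows the hybrid argument of [9] and the shielding idea of Bubeck, Jiang, Lee, Li and Sidford [18]. For a linear oracle, the shield can be taken to be a ball intersected with thin slabs.

## 6 Conclusion and Future Work

Quantum computation can reduce the number of linear subproblems in projection-free optimization, in addition to the cost of each one. The reduction is polynomial in moderate dimension, and it is dimension-free for separation from atomic sets. For general domains it disappears in high dimension.

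Three questions remain. First, the bounds do not match in the intermediate range: at $d=1/\varepsilon$, the exponent for general domains lies between $1/2$ and $5/6$. Second, our results concern query complexity, and we have not bounded gates or qubits. Third, Theorem 2 locates a good feasible point but does not express it as a convex combination of atoms, as FW does. We do not know whether that stronger output admits a speedup.

## Appendix A: Extension and Discussion

### A.1 Lipschitz Objectives with a Function Value Oracle

Theorem 1 also applies when the domain is known and the objective is the black box, as in [1].

**Theorem 5.** *Let $f$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $\mathcal D$ be a known compact convex set of diameter $D$. For $\varepsilon\le GD$, a quantum algorithm making $\tilde O(d^{1/3}GD/\varepsilon)$ value queries finds, with probability at least $2/3$, a point $x\in\mathcal D$ with $f(x)\le f^*+\varepsilon$.*

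*Proof.* The function $F=f+G\operatorname{dist}(\cdot,\mathcal D)$ is convex and $2G$-Lipschitz. Projection onto $\mathcal D$ does not increase it, so its global minimum is $f^*$ and is attained in $\mathcal D$.

Start anywhere in $\mathcal D$ with $E=GD$. Apply Theorem 1 with $R=D$ and $w=E/(200G\sqrt d)$. Its hypotheses hold because $2Gw\sqrt d=E/100$. Project the result onto $\mathcal D$, multiply $E$ by $0.95$, and repeat until $E\le\varepsilon$. Each step has $Q=O(d^{1/3}GD/E)$, and these costs form a geometric series. Choose $\delta$ by a union bound over the steps. ∎

For $G=D=1$, this shows that the $\Omega(\varepsilon^{-2})$ quantum lower bound of [9], proved for $d=\tilde\Omega(\varepsilon^{-4})$, cannot be extended to $d\ll\varepsilon^{-3}$.

### A.2 Extended Related Works

For Lipschitz convex minimization, quantum gradient estimation gives $\tilde O(d)$ value queries [7, 8] and $\tilde O(\varepsilon^{-2})$ value queries [19]. These rates equal those of classical algorithms with subgradients. Using Belovs's group testing algorithm [12], the authors of [9] obtained a quadratic speedup for the particular family $\max_i z_ix_i$ with unknown signs $z_i$. That algorithm relies on known coordinate axes, whereas ours allow arbitrary unknown atoms.

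Several ingredients have classical precedents. Hamiltonian flow with restarts at random times is studied in [20], and dry friction in inertial optimization in [21]. Integrating a virial inequality twice is the device of Glassey [22]. Preservation of margins under random projection goes back to [23].

## Appendix B: Proof Detail

### B.1 Proof of Lemma 1

Let $z\in\{\pm1\}^k$ be uniform, with $k\le d$, and let $\mathcal D=\operatorname{conv}\{z_ie_i:i\le k\}$. Its point of minimum norm is $z/k$.

On query $y$, the oracle reads the signs in order of decreasing $|y_i|$ and stops at the first $i$ with $z_iy_i\ge0$. If there is none, it stops at the last index. In either case $z_ie_i$ is a maximizer. Each newly read sign stops the scan with probability at least $1/2$, so a query reads at most two new signs in expectation. After at most $k/100$ queries, any guess for $z$ is therefore wrong in at least $0.49k$ positions in expectation.

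Take $k=\min\{d,\lfloor1/(60\varepsilon)\rfloor\}$. By strong convexity, an $\varepsilon$-solution $\hat x$ satisfies $\|\hat x-z/k\|^2\le(1+\sqrt2)^2\varepsilon\le6\varepsilon$. It thus has at most $6\varepsilon k^2\le k/10$ wrong signs. Success probability $2/3$ would give at most $0.4k$ wrong signs in expectation, a contradiction.

For separation, take $k=\min\{d,\lfloor\gamma^{-2}\rfloor\}$. A separating vector determines every sign. ∎

### B.2 Proof of Lemma 2

**Continuity.** Fix the stopping time, the event times and the outcomes. The unnormalized final state is obtained from the initial state by finitely many multipliers $\ell_b(F-c)$ and propagators $e^{-is(H_0+v(F-c))}$, where $H_0=-\frac12\Delta$.

If $F_n\to F$ pointwise, the bounded multipliers $\ell_b(F_n-c)$ and $v(F_n-c)$ converge strongly. Expand each propagator in its Dyson series around $H_0$. The $k$th term has norm at most $(s\|v\|_\infty)^k/k!$ and converges strongly by dominated convergence. Hence the final states converge in $L^2$, and their squared moduli converge in $L^1$. Summing over outcomes and averaging over times proves (a).

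**Discretization.** Let $P_n$ project onto functions supported in $[-n,n]^d$ and constant on dyadic cubes of side $2^{-n}$. The operator $S_n=P_n(1+H_0)^{-1}P_n$ is positive definite on the range of $P_n$. On that range, put $H_n=S_n^{-1}-1$.

The self-adjoint contractions $S_n$ converge strongly to $(1+H_0)^{-1}$. Apply the function $\lambda\mapsto e^{-is(1/\lambda-1)}$, given the value 0 at $\lambda=0$. It is bounded, and it is continuous except at 0, which is not an eigenvalue of the limit. Therefore $e^{-isH_n}P_n\to e^{-isH_0}$ strongly.

The finite algorithm uses $H_n$ and the normalized projection of the initial state. It replaces $F$ on each cube by its value at the center, computed within $2^{-n}$. It outputs a uniform point of the measured cube.

We claim that for one sufficiently large $n$, its output law is within $0.01$ of the ideal law for all admissible $F$ and all roundings. Otherwise, take counterexamples $F_j$ with $n_j\to\infty$. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $F$. By the Dyson series argument, both the discrete and the ideal output laws then converge to the ideal law for $F$. This is a contradiction.

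**Query cost.** We use interaction-picture simulation [15] in the following form. Let $H_n$ be a known Hermitian matrix, and suppose a block-encoding of $V/\alpha$ is available, with $V$ Hermitian. Then $e^{-is(H_n+V)}$ can be implemented to error $\delta'$ with

$$O\big((1+\alpha s)\log((2+\alpha s)/\delta')\big)$$

uses of the block-encoding, independently of $\|H_n\|$.

Here $V=v(F-c)$ is diagonal and $\alpha=O(B)$ by (2). Its block-encoding takes two value queries, one to compute $F$ and one to uncompute it. The three-outcome measurement also takes two.

Abort if there are more than $300(1+t)$ events, which has probability at most $0.01$. Take $\delta'$ to be a sufficiently small constant multiple of $1/(1+t)$, so that simulation contributes at most $0.01$ in total variation. Summing the costs over the intervals proves (b). ∎

### B.3 Proof of Lemma 3

Put $u=F(x)-c$ and $\mathbf j=\operatorname{Im}(\bar\psi\nabla\psi)$. The potential and the multipliers are smooth, and they and all their derivatives are bounded. The state therefore remains a Schwartz function, which justifies the integrations by parts below.

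Between events, the Schrödinger equation gives

$$\frac{d}{ds}\langle\phi\rangle=\int\nabla\phi\cdot\mathbf j,\qquad \frac d{ds}\,\tfrac12\|\nabla\psi\|_{L^2}^2=-\int v'(u)\nabla F\cdot\mathbf j .\tag{4}$$

For a quadratic form $A_c(\psi)$, write $\dot A_c$ for its derivative between events. For the forms used here and in Appendix B.4,

$$\frac d{ds}\mathbb E A_c(\psi)=\mathbb E\Big[\dot A_c(\psi)+\sum_bA_{c+6b}(\ell_b(u)\psi)-3A_c(\psi)\Big].\tag{5}$$

To justify (5), expand the expectation over the number $k$ of events, using unnormalized states. By (4), the norm $\|\psi\|_{L^2}+\|\nabla\psi\|_{L^2}+\|x\psi\|_{L^2}$ grows at a bounded exponential rate between events. Each event multiplies it by at most a constant, and $|c|\le6k$. On $[0,t]$ the forms and their derivatives are thus bounded by $C^{k+1}$, while the ordered event times have volume at most $t^k/k!$. So the series may be differentiated term by term.

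The definition of $\ell_b$ gives $\sum_b\bar\ell_b\ell_b'=-iq$. Expanding the gradients of $\ell_b\psi$, we obtain

$$\sum_b\tfrac12\|\nabla(\ell_b\psi)\|^2-\tfrac32\|\nabla\psi\|^2=-q\,\nabla F\cdot\mathbf j+\tfrac12\sum_b|\ell_b'|^2\,\|\nabla F\|^2|\psi|^2,\tag{6}$$

$$\sum_b\operatorname{Im}\big(\overline{\ell_b\psi}\,\nabla(\ell_b\psi)\big)-3\mathbf j=-q\,\nabla F\,|\psi|^2.\tag{7}$$

Write $\sigma_\pm=\sigma(\pm u)$. Since $0\le\sigma'\le\sigma\le1$ and $\ell_0\ge1$,

$$|\ell_{\pm1}'|^2\le\big(\tfrac14+\tfrac{25}{16}\big)\sigma_\pm,\qquad |\ell_0'|^2\le\tfrac14(\sigma_++\sigma_-)^2\le\tfrac12(\sigma_++\sigma_-).$$

Thus $\frac12\sum_b|\ell_b'|^2\le\frac54(\sigma_++\sigma_-)$.

Now apply (4)–(6) to $\mathcal E$. The coefficient of $\nabla F\cdot\mathbf j$ is $-v'-q+1+\Psi'$, which vanishes by (2). The remaining terms are the last term of (6) and the change in $\Psi$ when $c$ moves. Because $\Psi$ is even and $\|\nabla F\|\le1$,

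$$\mathcal E'(s)\le\mathbb E\langle\chi(u)+\chi(-u)\rangle,\qquad \chi(u)=\sigma(u)\big[\tfrac54+\Psi(u-6)-\Psi(u)\big].$$

If $u\ge6$, then $\Psi(u-6)-\Psi(u)\le(\ln2-6)/4<-\frac54$, so $\chi(u)\le0$. If $u<6$, then $\sigma(u)\le e^{6-B}$ and the bracket is at most $\frac54+\frac32<3$. Hence $\chi\le3e^{6-B}$ everywhere. ∎

### B.4 Proof of Lemma 4

Convolve $F$ with a smooth symmetric probability density supported in a ball of radius $\zeta$. The result $F_\zeta$ is convex, satisfies the hypotheses of Lemma 3, and obeys $F\le F_\zeta\le F+\zeta$. Run the process with $F_\zeta$, and set

$$\mathcal K(s)=\tfrac12\mathbb E\|\nabla\psi\|_{L^2}^2,\qquad \mathcal V(s)=\mathbb E\langle F_\zeta\rangle-F(x^*),\qquad I(s)=\tfrac12\mathbb E\langle\|x-x^*\|^2\rangle .$$

Initially $\mathcal K(0)=d/(8w^2)$. Since $0\le\Psi(u)\le|u|/4$, Lemma 3 gives

$$\mathcal K(s)+\mathcal V(s)\le M+2\zeta\qquad(0\le s\le t).\tag{8}$$

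The measurements do not change the averaged position distribution, so $I'=\mathbb E\int(x-x^*)\cdot\mathbf j$. In particular $I'(0)=0$, because the initial state is real. Between events, the virial identity reads

$$\frac d{ds}\int(x-x^*)\cdot\mathbf j=\|\nabla\psi\|_{L^2}^2-\big\langle v'(u)\,(x-x^*)\cdot\nabla F_\zeta\big\rangle .$$

Adding the contribution (7) of the events, and using (2),

$$I''=2\mathcal K-\mathbb E\big\langle(1+\Psi'(u))\,(x-x^*)\cdot\nabla F_\zeta\big\rangle .$$

By convexity, $(x-x^*)\cdot\nabla F_\zeta(x)\ge F_\zeta(x)-F(x^*)-\zeta$, and $F_\zeta(x)-F(x^*)\ge0$. With (2) and (8), this gives

$$I''\le2\mathcal K-\tfrac34\mathcal V+\tfrac54\zeta\le2M+6\zeta-\tfrac{11}4\mathcal V .$$

Integrate twice and use $I(t)\ge0$:

$$\frac{11}4\int_0^t\frac{2(t-s)}{t^2}\,\mathcal V(s)\,ds\le2M+6\zeta+\frac{2I(0)}{t^2}.$$

The weight in the integral is the density of $\tau$, and $2I(0)=\|x^*\|^2+dw^2$. Since $F\le F_\zeta$, the output of the smoothed process satisfies the claimed bound up to $O(\zeta)$.

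Let $\zeta\to0$. By Lemma 2(a), the bound passes to the limit for every bounded truncation of the nonnegative function $F-F(x^*)$. Monotone convergence finishes the proof. ∎

### B.5 Proof of Theorem 1

Set

$$r=\Big(\frac{2w^2E}{25\,Gd}\Big)^{1/3},\qquad \bar F(x)=\frac{F(y_0+rx)-F(y_0)}{Gr},$$

and put $\bar E=E/(Gr)$, $\bar R=R/r$ and $\bar w=w/r$. Then $\bar F$ is 1-Lipschitz, $\bar F(0)=0$, and

$$\frac d{8\bar w^2}=\frac{\bar E}{100},\qquad \bar w\le\frac{\bar E}{100},\qquad \mathbb E\bar F(\bar w\xi)\le\frac{\bar E}{100}.$$

The first two relations imply $\bar E\ge1$. A subgradient inequality at 0 bounds the expected negative part of $\bar F(\bar w\xi)$ by $\bar w/\sqrt{2\pi}$. Hence $\mathbb E|\bar F(\bar w\xi)|\le0.02\bar E$.

Run Algorithm 1 on $\bar F$ with width $\bar w$ and

$$t=\frac{10\bar R}{\sqrt{\bar E}}=10R\sqrt{\frac G{Er}}=\Theta(Q),\qquad B=6+\ln\big(600(1+t)\big).$$

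In Lemma 4 we have $M\le(0.01+0.01+0.005+1+0.01)\bar E=1.035\bar E$. Therefore

$$\mathbb E\bar F(X)-\min\bar F\le\big(\tfrac8{11}\cdot1.035+\tfrac4{11}\cdot0.02\big)\bar E=0.76\bar E .$$

By Markov's inequality and Lemma 2(b), one run of the finite algorithm has error at most $0.9\bar E$ with probability at least $1-0.76/0.9-0.03>0.1$. It uses $O((1+Q)\log^2(2+Q))$ queries.

Repeat $O(\log(2/\delta))$ times and return the best of the points $y_0+rX$. The slack between $0.9$ and $0.95$ absorbs the rounding of points and values. ∎

### B.6 Proof of Lemma 5

The function $g$ in (3) is the conjugate of a $(1/\kappa)$-strongly convex function whose domain is the ball of radius 2. So $g$ is convex, $\kappa$-smooth and 2-Lipschitz, and $F$ is convex and 3-Lipschitz.

Let $y^*=\nabla\varphi(x^*)$. Then $g(y^*)=\langle y^*,x^*\rangle-\varphi(x^*)$. Optimality of $x^*$ gives $h_K(-y^*)=-\langle y^*,x^*\rangle$. Hence $F(y^*)=-\varphi(x^*)$, and for every $y$,

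$$F(y)-F(y^*)\ge g(y)-\big(\langle y,x^*\rangle-\varphi(x^*)\big)\ge\frac{\|x(y)-x^*\|^2}{2\kappa}.\tag{9}$$

The second inequality is strong concavity at the maximizer $x(y)$. Thus $y^*$ minimizes $F$, and it suffices to minimize $F$ within $\eta$.

Testing the points $x^*+z$, with $\|z\|\le1$, in the middle expression of (9) and using the smoothness of $\varphi$ gives

$$F(y)-F(y^*)\ge\max_{\|z\|\le1}\big\{\langle y-y^*,z\rangle-\tfrac12\|z\|^2\big\}.$$

With $a=\|y-y^*\|$, the right side is $a^2/2$ for $a\le1$ and $a-\frac12$ otherwise. So an error of at most $E\le3$ implies $\|y-y^*\|\le3\sqrt E$.

Start from $\nabla\varphi(0)$. It is within distance 1 of $y^*$, so its error is at most 3. Given a point $y$ with error at most $E\le3$, apply Theorem 1 with

$$G=3,\qquad R=3\sqrt E,\qquad w=\min\Big\{\frac E{300W},\ \sqrt{\frac E{100\kappa d}}\Big\}.$$

Then $Gw\le E/100$ and $w\sqrt d\le R$. Subadditivity of $h_K$ and smoothness of $g$ give

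$$\mathbb EF(y+w\xi)-F(y)\le wW+\tfrac12\kappa w^2d\le E/100 .$$

So the hypotheses hold, and

$$Q=O\Big(E^{-1/6}(\sqrt d/w)^{1/3}\Big)=O\Big(\frac{(W\sqrt d)^{1/3}}{\sqrt E}+\Big(\frac{d\sqrt\kappa}E\Big)^{1/3}\Big).$$

Multiply $E$ by $0.95$ and repeat until $E\le\eta$, dividing the failure probability among the steps. The costs sum geometrically. ∎

### B.7 Proof of Theorem 2

**Correctness.** For $i\le m$, the function $f_i$ is $\mu_i$-strongly convex and 2-smooth. Suppose every stage succeeds. Evaluating $f_{i+1}$ at $x_i^*$ gives $\min_{\mathcal D}f_{i+1}\le\min_{\mathcal D}f_i+\eta$. Since $\mu_0\le\varepsilon/4$,

$$f(x_m^*)\le f_m(x_m^*)\le f^*+\mu_0/2+m\eta\le f^*+\varepsilon .$$

Also $\mu_m=1$, so $\|x_m-x_m^*\|^2\le2\eta\le\varepsilon$. Thus $x_m$ is an $\varepsilon$-solution.

**Part (a).** At stage $i$, use Lemma 5 with $K=\mathcal D$, $\varphi=f_i/2$, $\kappa=2/\mu_i$, $W=\sqrt d$ and accuracy $\eta/2$. It returns $x_i$ with $\|x_i-x_i^*\|^2\le2\eta/\mu_i$, as required. Since $\kappa=O(1/\varepsilon)$, the cost is $\tilde O(d^{1/3}/\sqrt\varepsilon)$.

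**Part (b).** Let $A=(\nabla^2f_i/2)^{1/2}$. This matrix is invertible and $\|A\|\le1$. Put $K=A\mathcal D$ and $\varphi(z)=f_i(A^{-1}z)/2$. Then $\varphi$ has Hessian $I$, the set $K$ lies in the unit ball, and $h_K(y)=h_{\mathcal D}(Ay)$.

A standard Gaussian can be written as $A\xi+(I-A^2)^{1/2}\xi'$ with $\xi'$ an independent copy of $\xi$. Jensen's inequality therefore shows that $K$ has width at most $W$.

Apply Lemma 5 with $\kappa=1$ and accuracy $\eta/2$, and map the result back by $A^{-1}$. This gives

$$\tfrac{\mu_i}2\|x_i-x_i^*\|^2\le\|A(x_i-x_i^*)\|^2\le\eta$$

at the stated cost.

In both parts there are $m+1=O(\log(2/\varepsilon))$ stages, each run with failure probability $1/(3(m+1))$. At stage 0, the number $-2F(y)$ lies in $[f^*-\eta,\ f^*+\mu_0/2]$. One more evaluation thus estimates $f^*$ within $\varepsilon$. ∎

### B.8 Proof of Theorem 3

Let $n=\lceil(240W/\gamma)^2\rceil$, and let $A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries. We bound the radius, width and margin of $A\mathcal D$.

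**Radius.** For unit vectors $y,y'$ and $s,s'\in\mathcal D$,

$$\|ys^\top-y's'^\top\|_F^2=\|s-s'\|^2+\langle s,s'\rangle\|y-y'\|^2\le\|s-s'\|^2+\|y-y'\|^2 .$$

The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increments has a smaller expected supremum. It gives $\mathbb E\max_{s\in\mathcal D}\|As\|\le1+W/\sqrt n\le2$.

**Width.** Conditional on a Gaussian $\xi\in\mathbb R^n$, the vector $A^\top\xi$ is Gaussian with covariance $(\|\xi\|^2/n)I$. So the expected width of $A\mathcal D$ is at most $W$.

**Margin.** There is a unit vector $a$ with $\langle a,s\rangle\ge\gamma$ on $\mathcal D$. Put $z=Aa$. Then

$$A^\top z/\|z\|=\|z\|a+\xi_\perp/\sqrt n,$$

where $\xi_\perp$ is a standard Gaussian on $a^\perp$. By Jensen's inequality, followed by centering $\mathcal D$ at any one of its points,

$$\mathbb E\max_{s\in\mathcal D}|\langle\xi_\perp,s\rangle|\le2W+1\le3W .$$

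By Markov's inequality, and Chebyshev's inequality for $\|z\|^2$, the following hold together with probability at least $0.8$: the radius is at most 40, the width is at most $20W$, the last maximum is at most $60W$, and $\|z\|\ge\frac12$. In that event $\langle z/\|z\|,As\rangle\ge\gamma/4$ on $\mathcal D$. So $K=A\mathcal D/40$ satisfies Assumption 2 and is at distance at least $\gamma/160$ from the origin.

Apply Lemma 5 in dimension $n$, with $\varphi=\frac12\|\cdot\|^2$, $\eta=\frac14(\gamma/160)^2$ and $\delta=0.1$. It returns $y$ with $F(y)<0$. Since $g\ge0$, we have $h_K(-y)<0$, so $A^\top y$ is a separating vector. The cost is

$$\tilde O\big((W\sqrt n)^{1/3}/\gamma+(n/\gamma^2)^{1/3}\big)=\tilde O(W^{2/3}\gamma^{-4/3}).\qquad∎$$

### B.9 Proof of Theorem 4

Let $k=\lfloor c_0\min\{1/\varepsilon,\sqrt{d/\log d}\}\rfloor$ for a sufficiently small constant $c_0$. We may assume $k\ge2$. The body below lies in the ball of radius 3. Scaling it into the unit ball, and replacing $f(x)$ by $f(3x)/9$, changes $\varepsilon$ only by a factor of 9.

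**The instance.** Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors in $\mathbb R^{d-1}$, and set

$$\beta=\frac1{200k^2},\qquad\rho=\frac2k,\qquad\theta=\frac\beta{4\rho}=\frac1{1600k}.$$

For $0\le m\le k$, define

$$Z_m=\{s:\|s\|\le1,\ |\langle s,u_j\rangle|\le\theta\text{ for all }j\le m\},$$

$$K_m=\operatorname{conv}\Big(\{(-j\beta,u_j):j\le m\}\ \cup\ (\{-\rho\}\times Z_m)\Big).$$

Call the first set the atoms and the second the shield. The oracle for $K_m$ returns the minimum-norm maximizer in the shield if the shield attains the maximum. Otherwise it returns the maximizing atom of least index. The instance is $K_k$, with objective $f(x)=\frac12\|x'\|^2-x_0$.

**Solutions reveal the average of the $u_j$.** Put $\bar u=\frac1k\sum_ju_j$. The functional $\langle\bar u,x'\rangle-x_0$ is at least $1/k$ on each atom, and at least $\rho-\theta\ge1/k$ on the shield. Therefore

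$$f(x)\ge\tfrac12\|x'-\bar u\|^2+\tfrac1{2k}\qquad(x\in K_k).$$

The uniform mixture of the atoms has value at most $\frac1{2k}+k\beta$. Since $\varepsilon\le1/(200k)$, every $\varepsilon$-solution satisfies

$$\|\hat x'-\bar u\|\le\sqrt{2(k\beta+\varepsilon)}+\sqrt\varepsilon\le0.22/\sqrt k .\tag{10}$$

**One query reveals one vector.** Fix $m<k$, the vectors $u_1,\dots,u_m$, and a query $y=(y_0,y')$. Let $y_\perp$ be the component of $y'$ orthogonal to these vectors. Let $s_m$ be the minimum-norm maximizer of $\langle y',\cdot\rangle$ over $Z_m$. Since $Z_m$ contains the unit ball of their orthogonal complement, $\langle y',s_m\rangle\ge\|y_\perp\|$.

By concentration on the sphere, except with probability $p=4ke^{-(d-1-k)\theta^2/2}$,

$$|\langle u_j,s_m\rangle|\le\theta\quad\text{and}\quad|\langle u_j,y'\rangle|\le\theta\|y_\perp\|\qquad\text{for all }j>m .$$

On this event, $s_m$ is also the selected maximizer over $Z_{m+1}$ and over $Z_k$. Moreover, no atom with index $j\ge m+2$ is returned:

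- If $y_0\le0$, the shield is at least as good, because $\rho\ge j\beta$ and $\theta\le1$.
- If $y_0>0$ and $\|y_\perp\|\ge2\rho y_0$, the shield has value at least $\|y_\perp\|/2$, and the atom has value at most $\theta\|y_\perp\|$.
- If $y_0>0$ and $\|y_\perp\|<2\rho y_0$, atom $m+1$ is strictly better, because $2\theta\|y_\perp\|<\beta y_0$.

So the oracles for $K_k$ and $K_{m+1}$ agree at $y$ except with probability $p$.

**Hybrid argument.** Consider an algorithm with $T\le k/2$ queries, with all measurements deferred. Starting from the first query, replace query $m+1$ by a query to $K_{m+1}$. At each replacement, the state before that query depends only on $u_1,\dots,u_m$. By the previous paragraph, the replacement changes the final state by at most $2\sqrt p$ in expected norm. In total the success probability changes by at most $4T\sqrt p$.

After all replacements, the output law depends only on $u_1,\dots,u_T$. Conditional on these vectors,

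$$e=\frac1{\sqrt{k-T}}\sum_{j>T}u_j$$

is a uniform unit vector in their orthogonal complement, and $\langle e,\bar u\rangle\ge1/\sqrt{2k}$. Condition (10) would force $\langle e,\hat x'\rangle\ge0.48/\sqrt k$ and $\|\hat x'\|\le1.22/\sqrt k$. Then $\langle e,\hat x'\rangle>\theta\|\hat x'\|$, which has probability at most $p$.

The original algorithm therefore succeeds with probability at most $p+4T\sqrt p$. For $c_0$ small enough, $p\le d^{-4}$ and this is less than $2/3$. ∎
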